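\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\def\P{\mathsf{P}}
\def\E{\mathsf{E}}
\def\M{\mathsf{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\zero}{\mathbf{0}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{lemmaA}{Lemma A}
\newtheorem*{lemmaB}{Lemma B}

\title{Stability analysis of multi-class $GI/G/c/K$ retrial systems with constant retrial rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a retrial system with $N$ orbits, several servers, a finite buffer, a renewal input with independent class marks, general class-dependent service times and constant retrial rates. Under a non-degeneracy condition, automatic for Poisson input, we give a recursive stability test of $N$ inequalities, each involving an ergodic system with fewer orbits. The test is sufficient for ergodicity. It is also necessary, including on the boundary, if the interarrival and service times have finite variances and the normalised retrial rates are distinct. Under these assumptions we also determine which orbits remain stable when the test fails. For two Poisson classes the test takes a closed form for one server with one waiting place, and for two servers with a common exponential service time and no buffer.
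\end{abstract}

\section{Introduction}

We consider $N$ classes of customers sharing a \emph{primary queue} with $c$ servers and room for $K$ customers in total. New customers arrive according to a renewal process. A class-$k$ customer who finds the primary queue full may join orbit $k$, from which retrials are made at a constant rate $\alpha_k$. Service times are general and depend on the class. Background on retrial queues and their applications can be found in \cite{AG,FT}.

Avrachenkov, Morozov and Nekrasova \cite{AMN} proved that the system with two Poisson classes, one server and no buffer is ergodic if and only if
\begin{equation}\label{old}
\rho<\min_{k=1,2}\frac{\alpha_k}{\lambda_k+\alpha_k},
\end{equation}
where $\lambda_k$ are the input rates and $\rho$ is the total load. In that system the blocking probability is known in advance: it equals $\rho$. A second server, a waiting place or a non-Poisson input destroys this property. Our purpose is to obtain an exact criterion without it.

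The contributions and the plan of the paper are as follows. In Section~\ref{sec:desc} we order the classes by their normalised retrial rates $r_1\le\dots\le r_N$, where $r_k=\alpha_k/\lambda_k$ if there is no balking. We let $\gamma_j$ be the blocking probability divided by the fraction of time the primary queue is not full, in the system whose orbits $1,\dots,j$ never empty. In Section~\ref{sec:criter} we study the test
\begin{equation}\label{test}
\gamma_N<r_N,\quad \gamma_{N-1}<r_{N-1},\quad\dots,\quad \gamma_1<r_1.
\end{equation}
It is read from left to right, and each success guarantees that the next quantity is well defined. Under the non-degeneracy condition (\ref{A}) below, Theorem~\ref{th1} shows that (\ref{test}) holds if and only if the mean time to empty the system is at most linear in the initial orbit sizes. It also shows that (\ref{test}) is equivalent to ergodicity in each of three situations:
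\begin{itemize}
\item the $r_k$ are distinct, and interarrival and service times have finite variances;
\item service times are exponential with a common rate;
\item the input is Poisson and $c=K=1$, where we recover (\ref{old}).
\end{itemize}
Outside these situations, ergodicity is left undecided only when the first failure in (\ref{test}) is an equality. We have no closed formula for the $\gamma_j$ in general, but in Section~\ref{sec:explicit} we compute them for two-class $M/G/1/2$ and $M/M/2/2$ systems. Section~\ref{sec:part} shows that the place where the test fails separates the stable orbits from the unstable ones, apart from the undecided case. Section~\ref{sec:compare} contains comparisons and examples.

We now mention the closest works. Single-orbit systems with a constant retrial rate go back to Fayolle \cite{Fayolle}. For one orbit, a sufficient condition for the $GI/GI/c/K$ system is given in \cite{AM}, and necessary and sufficient conditions for multi-server systems with regenerative input in \cite{Af}. For several orbits with Poisson input and $c=K=1$, necessary conditions are given in \cite{AMNS} and sufficient ones in \cite{MRDD}, and two classes are treated in \cite{ANY,Dim,AMN}. For several orbits, Poisson input and general $c$ and $K$, the best result known to us is that of Avrachenkov, Morozov and Steyaert \cite{AMS}. Their sufficient condition reads $\gamma_N<r_1$ in our notation. It is exact for homogeneous classes, but not in general. We know of no earlier exact criterion for heterogeneous classes with several servers, a buffer or a renewal input.

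Saturating queues one after another is a classical method for random-access systems \cite{RE,Sz} and coupled processors \cite{BJL}. A ranking of the queues by stability was introduced for ALOHA in \cite{LE}. These works rely on monotonicity, which is not available here: an additional short job can block a long one and so leave the servers less busy. Instead, we regard the saturated systems as induced chains in the sense of \cite{FMM}, living on the boundary of a compact state space. We then obtain a drift condition from the invariant measures on that boundary, a device familiar from stochastic persistence \cite{BS}. What makes this work is Lemma~\ref{rank}, which shows that the $N$ inequalities (\ref{test}) control all $2^N-1$ saturated systems.

\section{System description}\label{sec:desc}

The primary queue has $c$ identical servers and holds at most $K$ customers, $c\le K<\infty$. Service is non-preemptive, and no server idles while a customer waits. The next customer is chosen by a fixed rule from the ordered list of the waiting classes, for example FIFO or priorities. We call the primary queue \emph{open} when it is not full.

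Primary customers arrive at instants $0=t_0<t_1<\cdots$. The intervals $\tau_n=t_{n+1}-t_n$ are i.i.d.\ with finite mean $1/\lambda$. Each customer independently belongs to class $k$ with probability $\lambda_k/\lambda>0$, $k=1,\dots,N$. Class-$k$ service times are independent copies of $S^{(k)}>0$, with finite mean $1/\mu_k$. An arrival that coincides with a service completion is handled first.

A blocked class-$k$ primary customer joins orbit $k$ with probability $b_k\in(0,1]$ and otherwise leaves. Orbit $k$ has an independent Poisson \emph{clock} of rate $\alpha_k>0$. At a tick of this clock, one customer moves to the primary queue if the orbit is non-empty and the primary queue is open. Let $Q(t)$ be the number of customers in the primary queue and $X^{(k)}(t)$ the size of orbit $k$, both at time $t^-$. Put
$$
\rho_k=\frac{\lambda_k}{\mu_k},\quad \hat\rho_k=\frac{\alpha_k}{\mu_k},\quad \rho=\sum_k\rho_k,\quad \hat\rho=\sum_k\hat\rho_k,\quad r_k=\frac{\alpha_k}{b_k\lambda_k}.
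$$
We number the classes so that $r_1\le\dots\le r_N$, and set $r_0=0$.

Throughout the paper we assume, for independent generic $\tau$ and $S^{(k)}$, that
\begin{equation}\label{A}
\P(S^{(k)}<\tau)>0\ \text{ for all }k,\qquad \P(S^{(k)}>c\tau)>0\ \text{ for some }k.
\end{equation}
The first condition lets the system empty, and the second lets the orbits fill. Both hold for Poisson input. Only where it is stated, we also assume
\begin{equation}\label{mom}
\E\tau^2<\infty,\qquad \E (S^{(k)})^2<\infty\ \text{ for all }k.
\end{equation}

\subsection{Saturated systems}

We allow infinite orbits. Let $\mathbb S=(\mathbb Z_+\cup\{\infty\})^N$, with its usual compact topology. For $J\subseteq\{1,\dots,N\}$ define the face
$$
\mathbb S_J=\{\x\in\mathbb S:\ x_k=\infty\text{ if and only if }k\in J\}.
$$
Let $|\x|$ be the sum of the finite coordinates of $\x$, and let $\zero_J$ be the point of $\mathbb S_J$ with $|\zero_J|=0$. The system with orbit sizes in $\mathbb S_J$ is denoted by $\Sigma_J$, and its orbits in $J$ are called \emph{saturated}. We write $[j]=\{1,\dots,j\}$ and abbreviate the subscript $[j]$ to $j$. Thus $\Sigma_0$ is the original system, and $\Sigma_N$ is a loss system fed by the primary input and the $N$ clocks.

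The symbol $\E_\x$ refers to the start in which the customer arriving at $t_0$ finds the primary queue empty and the orbits in state $\x$. Let $T$ be the first instant $t_n>0$ at which the primary queue and all unsaturated orbits are found empty. Such instants are regeneration points. As in \cite{AMN}, we call $\Sigma_J$ \emph{ergodic} if $\E_{\zero_J}T<\infty$.

For an ergodic $\Sigma_J$, let $p_J$ be the long-run fraction of primary customers that are blocked, and let $o_J>0$ be the long-run fraction of time the primary queue is open. Define
$$
\gamma_J=p_J/o_J .
$$
For Poisson input, PASTA gives $\gamma_J=p_J/(1-p_J)$.

\subsection{The embedded Markov chain}

We construct all the systems from one i.i.d.\ sequence $\{\omega_n\}$. The element $\omega_n$ consists of $\tau_n$, the class and balking decision of customer $n$, the ticks in $(t_n,t_{n+1})$, and an array $\{S^{(k)}_{n,i}\}$ of independent service times. The $i$-th service started in $[t_n,t_{n+1})$ lasts $S^{(k)}_{n,i}$ if it is of class $k$.

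Let $0=D_0<D_1<\cdots$ be the instants at which a primary customer finds the primary queue empty. We call $[D_n,D_{n+1})$ a \emph{cycle} and put
$$
\X_n=(X^{(1)}(D_n),\dots,X^{(N)}(D_n)).
$$
The next two lemmas are proved in Appendix~B.

\begin{lemma}\label{cycle}
There is an integrable random variable $\xi$, depending only on $\{\omega_n\}$, such that for every initial state $\x\in\mathbb S$ the length of the first cycle plus the number of arrivals and ticks in it is at most $\xi$. Under (\ref{mom}), $\E\xi^2<\infty$.
\end{lemma}

Hence $\{\X_n\}$ is a Markov chain (MC) on $\mathbb S$ that never leaves its initial face. We denote its transition operator by $\Pi$.

\begin{lemma}\label{reach}
(a) The state $\zero_J$ is accessible from every state of $\mathbb S_J$, and $\Pi(\zero_J,\zero_J)>0$.

(b) Let $j\ge1$ and $R\ge1$. With positive probability, some initial run of cycles contains no ticks, adds at least $R$ customers to each of the orbits $1,\dots,j$, and adds none to the others.
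\end{lemma}

For a cycle started from $\x$, let $\mathsf L(\x)$ be its mean length, $\mathsf O(\x)$ its mean open time, and $\mathsf B(\x)$ the mean number of blocked primary customers. Let $\mathsf U_k(\x)$ be the mean number of ticks of clock $k$ that find the primary queue open and orbit $k$ empty. Define
\begin{equation}\label{drift}
\M_k(\x)=\frac{b_k\lambda_k}{\lambda}\,\mathsf B(\x)-\alpha_k\mathsf O(\x)+\mathsf U_k(\x),\qquad \x\in\mathbb S.
\end{equation}
The class and balking decision of a customer are independent of the state he finds, so the first term is the mean number of customers joining orbit $k$. By the compensation formula, $\alpha_k\mathsf O(\x)$ is the mean number of ticks of clock $k$ in open time. Therefore $\M_k(\x)$ is the mean increment of orbit $k$ whenever $x_k<\infty$.

Suppose $\x_i\to\x$ in $\mathbb S$. For all large $i$, each coordinate of $\x_i$ either equals that of $\x$, or both exceed $\xi$. The two cycles then consist of the same events. By dominated convergence, the functions $\mathsf L,\mathsf O,\mathsf B,\mathsf U_k,\M_k$ are continuous on $\mathbb S$, and $\Pi$ maps continuous functions to continuous functions (the Feller property).

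\section{Stability criterion}\label{sec:criter}

\subsection{Stationary regimes of the embedded MC}

Since $1/\lambda\le\mathsf L\le\E\xi$, the system $\Sigma_J$ is ergodic if and only if $\zero_J$ is a positive recurrent state of the MC. By Lemma~\ref{reach}(a), this holds if and only if $\mathbb S_J$ carries an invariant probability measure. That measure, denoted by $\pi_J$, is then unique, and $\pi_J(\zero_J)>0$. As each face is invariant,
\begin{equation}\label{mix}
\text{every invariant probability measure on $\mathbb S$ is a mixture of the $\pi_J$.}
\end{equation}
The renewal-reward theorem gives $p_J=\pi_J(\mathsf B)/(\lambda\pi_J(\mathsf L))$ and $o_J=\pi_J(\mathsf O)/\pi_J(\mathsf L)$.

\begin{lemma}\label{rank}
Let $\Sigma_J$ be ergodic.

(a) If $k\in J$, then $\pi_J(\M_k)=b_k\lambda_k\pi_J(\mathsf O)(\gamma_J-r_k)$.

(b) If $k\notin J$, then $\pi_J(\M_k)=0$ and $\gamma_J<r_k$.

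(c) If $k=\max J$ and $J\ne[k]$, then $\pi_J(\M_k)<0$.
\end{lemma}

\begin{proof}
By (\ref{drift}),
$$
\pi_J(\M_k)=b_k\lambda_k\pi_J(\mathsf O)(\gamma_J-r_k)+\pi_J(\mathsf U_k).
$$
For $k\in J$ the last term vanishes, which gives (a).

Let $k\notin J$. In the stationary chain, the increment of $\min(X^{(k)},R)$ over a cycle has mean zero and modulus at most $\xi$. Letting $R\to\infty$ gives $\pi_J(\M_k)=0$. Moreover $\mathsf U_k(\zero_J)>0$: by (\ref{A}), the first service may end before $t_1$, and the first tick may come from clock $k$ between these two instants. Hence $\pi_J(\mathsf U_k)>0$, and so $\gamma_J<r_k$.

In (c) there is $l<k$ with $l\notin J$. Then $\gamma_J<r_l\le r_k$ by (b), and (a) applies.
\end{proof}

Since the flows into and out of an unsaturated orbit balance, an ergodic $\Sigma_J$ admits class-$k$ customers to the primary queue at the long-run rate
\begin{equation}\label{flow}
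\lambda_k(1-p_J)+\begin{cases}\alpha_ko_J,&k\in J,\\ b_k\lambda_kp_J,&k\notin J.\end{cases}
\end{equation}

\subsection{Stability of the retrial system}

We can now state the main result. The index $m$ below is the place where the test (\ref{test}) first fails, and $m=0$ means that it does not fail.

\begin{theorem}\label{th1}
Assume (\ref{A}). There is a unique $m\in\{0,\dots,N\}$ such that $\Sigma_m,\dots,\Sigma_N$ are ergodic and
$$
\gamma_j<r_j\ \text{ for all } j>m,\qquad \gamma_m\ge r_m .
$$

(a) We have $m=0$ if and only if $\E_\x T\le C(1+|\x|)$ for some constant $C$ and all $\x\in\mathbb Z_+^N$. In particular, $m=0$ implies that the retrial system is ergodic.

(b) Let $m\ge1$, and let at least one of the following hold:
\begin{itemize}
\item[(i)] $\gamma_m>r_m$;
\item[(ii)] $r_{m-1}<r_m$ and the moment condition (\ref{mom}) holds;
\item[(iii)] all service times are exponential with a common rate;
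\item[(iv)] the input is Poisson and $c=K=1$.
\end{itemize}
Then no system $\Sigma_J$ with $J\subsetneq[m]$ is ergodic.

Consequently, if the $r_k$ are distinct and (\ref{mom}) holds, and also in cases (iii) and (iv), the retrial system is ergodic if and only if
$$
\gamma_j<r_j,\qquad j=N,N-1,\dots,1.
$$
\end{theorem}

\begin{proof}
\emph{Step 1: the recursion.} We show that if $\Sigma_j$ is ergodic and $\gamma_j<r_j$ for all $j>i$, then
\begin{equation}\label{lin}
\E_\x T\le C(1+|\x|),\qquad \x\in\mathbb S_i.
\end{equation}
We also show that the number of arrivals and ticks in $[0,T)$ then has a finite mean, and a finite variance under (\ref{mom}). For $i=N$ this is Lemma~\ref{cycle}, so let $i<N$.

Let $\Sigma_J$ be ergodic and $k=\max J>i$. Then $\pi_J(\M_k)<0$. For $J=[k]$ this follows from the hypothesis and Lemma~\ref{rank}(a), and otherwise from Lemma~\ref{rank}(c). Also $\pi_J(\M_l)=0$ for $l>k$. We can therefore choose positive weights $w_{i+1},\dots,w_N$, in this order and each large enough, so that $g=\sum_{k>i}w_k\M_k$ satisfies
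\begin{equation}\label{weights}
\pi_J(g)\le-3\quad\text{whenever $\Sigma_J$ is ergodic and }J\not\subseteq[i].
\end{equation}

The set $\Gamma=\{\x\in\mathbb S: x_k=\infty\text{ for some }k>i\}$ is compact and invariant. Put $g_n=n^{-1}\sum_{l<n}\Pi^lg$. We claim that $g_n\le-2$ on $\Gamma$ for some $n$. Otherwise, take $\x_n\in\Gamma$ with $g_n(\x_n)>-2$ for every $n$. The measures $n^{-1}\sum_{l<n}\Pi^l(\x_n,\cdot)$ have a weak limit point $\nu$ carried by $\Gamma$. It is invariant by the Feller property, and $\nu(g)\ge-2$. This contradicts (\ref{mix}) and (\ref{weights}).

Fix such an $n$. Every infinite subset of $\mathbb S_i$ has an accumulation point in $\Gamma$, and $g_n$ is continuous. Hence $g_n\le-1$ at all but finitely many points of $\mathbb S_i$. Wherever $g_n\le-1$, the linear function $V(\x)=\sum_{k>i}w_kx_k$ satisfies
$$
\E_\x V(\X_n)-V(\x)=ng_n(\x)\le-1 .
$$
Apply Lemma~A of Appendix~A to $V(\X_{nl})$, $l\ge0$, with $\sigma=\min\{l\ge1:\X_{nl}=\zero_i\}$. Its moment hypotheses follow from Lemma~\ref{cycle}. Its hypothesis (c) follows from Lemma~\ref{reach}(a), because $V$ has finite sublevel sets in $\mathbb S_i$. This proves (\ref{lin}) and the moment assertions.

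Descending from $i=N$ until the test fails or $i=0$, we obtain the index $m$, which is clearly unique. We also obtain (\ref{lin}) for $i=m$, and hence the ``only if'' part of (a).

\medskip
\emph{Step 2: comparison with a random walk.} From now on $m\ge1$. Run $\Sigma_m$ from $\zero_m$ and split its path into regeneration periods. Let $\Xi_n$ be the number of arrivals and ticks in the $n$-th period. For $k\le m$, let $\eta_n^{(k)}$ be the number of customers joining orbit $k$ in this period minus the number leaving it. The vectors $(\Xi_n,\eta_n^{(1)},\dots,\eta_n^{(m)})$ are i.i.d., $|\eta_n^{(k)}|\le\Xi_n$ and $\E\Xi_1<\infty$. By Lemma~\ref{rank}(a),
\begin{equation}\label{sign}
\E\eta_1^{(k)}=\frac{\pi_m(\M_k)}{\pi_m(\zero_m)}\quad\text{has the sign of }\gamma_m-r_k\ge0 .
\end{equation}
Put $Z_n^{(k)}=\eta_1^{(k)}+\dots+\eta_n^{(k)}$ and
$$
\sigma_R=\inf\{n\ge1:\ R+Z_{n-1}^{(k)}\le\Xi_n\text{ for some }k\le m\}.
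$$

Let $J\subsetneq[m]$. Using the same $\{\omega_n\}$, run $\Sigma_J$ from a state $\x$ with $x_k\ge R$ for $k\le m$ and $x_k=0$ for $k>m$. By induction on $n<\sigma_R$, each orbit $k\le m$ starts the $n$-th period with more than $\Xi_n$ customers, so it stays non-empty and the two systems make the same moves. The chain of $\Sigma_J$ thus needs at least $\sigma_R$ cycles to reach $\zero_J$, whence
\begin{equation}\label{lower}
\E_\x T\ge\E\sigma_R/\lambda .
\end{equation}

By the strong law of large numbers,
\begin{equation}\label{slln}
(Z^{(k)}_{n-1}-\Xi_n)/n\to\E\eta_1^{(k)}\ge0\quad\text{a.s.}
\end{equation}
Hence $\sigma_R/R\to\infty$ a.s.\ as $R\to\infty$. Fatou's lemma and (\ref{lower}), with $J=\emptyset$ and $|\x|=mR$, exclude a linear bound. This completes (a).

If $\Sigma_J$ is ergodic, then by Lemma~\ref{reach}(b), for every $R$ some state $\x$ as above is accessible from $\zero_J$ and so has $\E_\x T<\infty$. Thus (b) follows as soon as $\E\sigma_R=\infty$ for some $R$. In case (i) all the limits in (\ref{slln}) are positive, so $\P(\sigma_R=\infty)>0$ for large $R$. In the remaining cases we may suppose that $\gamma_m=r_m$.

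\medskip
\emph{Step 3: case (ii).} Here $\E\Xi_1^2<\infty$ by Step~1. By (\ref{sign}), $\E\eta_1^{(k)}>0$ for $k<m$ and $\E\eta_1^{(m)}=0$. The variance $v^2$ of $\eta_1^{(m)}$ is positive by Lemma~\ref{reach}(b). For an integer $a\ge2$, let $G_R$ be the event that, for all $k\le m$ and $n\le a^2R^2$,
$$
\Xi_n<R/2,\qquad Z_n^{(k)}>-R/2,\qquad Z^{(k)}_{a^2R^2}\ge aR .
$$
Let $R\to\infty$. The conditions on $\Xi_n$ fail with probability at most $a^2R^2\P(\Xi_1\ge R/2)\to0$. The conditions on $Z^{(k)}$, $k<m$, hold with probability tending to one by the strong law. Donsker's theorem and the reflection principle give, for a standard Brownian motion $W$,
$$
\P(G_R)\to\P\Big(\min_{t\le1}vW_t>-\frac1{2a},\ vW_1\ge1\Big)=\P\Big(1\le vW_1\le1+\frac1a\Big).
$$
The limit is of order $1/a$. We can therefore fix $a$ and an integer $R_0\ge1$ such that $\P(G_R)\ge2a^{-2}$ for all $R\ge R_0$.

If the walk starts with all coordinates at least $R$, then on $G_R$ it is not stopped during $a^2R^2$ steps, and it ends with all coordinates at least $aR$. Apply this to $l$ consecutive independent stretches, with $R=R_0,aR_0,\dots,a^{l-1}R_0$. We get
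$$
\P(\sigma_{R_0}>a^{2l}R_0^2)\ge(2a^{-2})^l .
$$
So $\E\sigma_{R_0}\ge2^l$ for every $l$, that is, $\E\sigma_{R_0}=\infty$.

\medskip
\emph{Step 4: case (iii).} Suppose that $\Sigma_J$ is ergodic, $J\subsetneq[m]$. Run it from $\zero_J$ and run $\Sigma_m$ from $\zero_m$, with the same arrivals and ticks. Generate departures by $c$ further Poisson clocks with the common service rate. The $i$-th of them removes a customer from the primary queue whenever $Q\ge i$. Mark the variables of $\Sigma_m$ by a prime.

The inequalities $Q\le Q'$ and $X^{(k)}\le X'^{(k)}$ are clearly preserved by arrivals and departures. They are also preserved by a tick of orbit clock $k$. Indeed, if only $\Sigma_J$ admits a customer, then $Q'=K$; if only $\Sigma_m$ does, then $X^{(k)}=0$. Thus $p_J\le p_m$ and $o_J\ge o_m$. By (\ref{flow}), the departure rate from the primary queue is
$$
\theta_J=\lambda-\sum_{k=1}^N(1-b_k)\lambda_kp_J-\sum_{k\in J}(b_k\lambda_kp_J-\alpha_ko_J).
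$$
Since $b_k\lambda_kp_m-\alpha_ko_m\ge0$ for all $k\le m$, we conclude that $\theta_J\ge\theta_m$.

On the other hand, every departure in $\Sigma_J$ is accompanied by one in $\Sigma_m$. Take $l\in[m]\setminus J$. After each regeneration of $\Sigma_J$, with a fixed positive probability the next three events come from service clock~1, orbit clock $l$, and service clock~1 again. The last of them is a departure in $\Sigma_m$ only. Hence $\theta_m>\theta_J$, a contradiction.

\medskip
\emph{Step 5: case (iv).} Now $p_J=1-o_J$ is the fraction of time the server is busy. Multiplying (\ref{flow}) by $1/\mu_k$, summing over $k$ and dividing by $o_J$, we obtain for every ergodic $\Sigma_J$
\begin{equation}\label{phi}
\gamma_J=\rho+\sum_{k\in J}b_k\rho_kr_k+\gamma_J\sum_{k\notin J}b_k\rho_k\ \ge\ \varphi(\gamma_J),
\end{equation}
where $\varphi(y)=\rho+\sum_kb_k\rho_k\min(y,r_k)$. For $J=[m]$ equality holds, because $r_k\le\gamma_m$ exactly when $k\le m$. Since $\varphi(y)/y$ is strictly decreasing, $\gamma_J\ge\gamma_m\ge r_m$. By Lemma~\ref{rank}(b), this is impossible for $J\subsetneq[m]$.
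\end{proof}

\noindent{\bf Remark.} {\it The theorem does not decide ergodicity when $\gamma_m=r_m$, $m\ge1$, and none of (ii)--(iv) holds. This requires a tie $r_{m-1}=r_m$ or an infinite variance. Part (a) applies in that case too.}

\subsection{Criteria in closed form}\label{sec:explicit}

In this subsection $N=2$, the input is Poisson and $b_1=b_2=1$. Recall that $r_1=\alpha_1/\lambda_1\le r_2=\alpha_2/\lambda_2$.

First we add one waiting place to the system of \cite{AMN}. Put $\Lambda_1=\lambda+\alpha_1$ and $\Lambda_2=\lambda+\alpha_1+\alpha_2$. With $e_j$ an independent exponential variable of rate $\Lambda_j$, define
$$
\psi_{kj}=\E(S^{(k)}-e_j)^+,\qquad f_k=\E\exp\{-\lambda_2(S^{(k)}-e_1)^+\},
$$
$$
h=\frac{(\lambda_1+\alpha_1)f_2}{\Lambda_1+(\lambda_1+\alpha_1)(f_2-f_1)},
$$
$$
\Theta=\alpha_2\psi_{22}+\Lambda_1\big[h(\psi_{12}-\psi_{11})+(1-h)(\psi_{22}-\psi_{21})\big].
$$

\begin{corollary}\label{cor1}
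For $c=1$, $K=2$ and general class-dependent service times, the test (\ref{test}) is equivalent to
\begin{equation}\label{mg12}
\sum_{k=1}^2(\lambda_k+\alpha_k)\psi_{k2}<\min\Big\{r_2,\ r_1+\Big(1-\frac{r_1}{r_2}\Big)\Theta\Big\}.
\end{equation}
Thus (\ref{mg12}) is sufficient for ergodicity. It is also necessary if $r_1<r_2$ and the service times have finite variances.
\end{corollary}

\begin{proof}
Consider $\Sigma_1$ or $\Sigma_2$, and call the time between two successive service starts a \emph{step}. A step has the class of the customer served in it, and we call it \emph{light} if it starts with orbit~2 empty. The primary queue is open from the start of a step until the next admission. This takes time $e_1$ in a light step and $e_2$ otherwise, independently of the class admitted. For the rest of the step the queue is full. The mean full time of a class-$k$ step is therefore $\psi_{k1}$ if the step is light and $\psi_{k2}$ if not.

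We measure all long-run rates per unit of open time. By PASTA, full time then accumulates at rate $\gamma_j$ in $\Sigma_j$. In $\Sigma_2$, class-$k$ steps occur at rate $\lambda_k+\alpha_k$, so $\gamma_2$ is the left-hand side of (\ref{mg12}).

Suppose $\gamma_2<r_2$, so that $\Sigma_1$ is ergodic. Let $z$ be the fraction of its open time during which orbit~2 is empty. The balance of this orbit gives $\gamma_1=r_2(1-z)$, and $z>0$ by Lemma~\ref{rank}(b). Class-1 steps occur at rate $\lambda_1+\alpha_1$, class-2 steps at rate $\lambda_2+\alpha_2(1-z)$, and light steps at rate $\Lambda_1z$.

A step is light and of class~1 exactly when the previous step was light, admitted a class-1 customer and blocked no class-2 customer. So the proportion $h'$ of class~1 among light steps satisfies
$$
h'=\frac{\lambda_1+\alpha_1}{\Lambda_1}\big(h'f_1+(1-h')f_2\big),
$$
which gives $h'=h$. Adding up the full times, we find $\gamma_1=\gamma_2-z\Theta$. Hence $z(r_2-\Theta)=r_2-\gamma_2$, and in particular $r_2>\Theta$. The inequality $\gamma_1<r_1$ means $z>1-r_1/r_2$, which is now equivalent to $\gamma_2<r_1+(1-r_1/r_2)\Theta$.
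\end{proof}

Next we add a server instead of a waiting place.

\begin{corollary}\label{cor2}
Let $c=K=2$, and let the service times be exponential with a common rate. The system is ergodic if and only if
\begin{equation}\label{mm22}
\rho_1(\rho+\hat\rho_1)^2<\hat\rho_1\Big[(2-\rho_2)(1+\rho+\hat\rho_1)+\frac{\rho_2}{1+\rho+\hat\rho}\Big].
\end{equation}
\end{corollary}

\begin{proof}
Put $a=\rho+\hat\rho_1$ and $A=\rho+\hat\rho$. The square bracket in (\ref{mm22}) equals
$$
\Delta=2(1+a)-\rho_2\,\frac{a+A+aA}{1+A},
$$
and (\ref{mm22}) reads $a^2<r_1\Delta$. Erlang's formula gives $\gamma_2=A^2/(2+2A)$.

Suppose $\gamma_2<r_2$. In the stationary system $\Sigma_1$, let $q_i$ be the probability that $Q=i$, and $y_i$ the probability that $Q=i$ and orbit~2 is non-empty. Balancing the flows for the set $\{Q=0,X^{(2)}>0\}$, for orbit~2, and for the sets $\{Q=0\}$ and $\{Q=2\}$ gives
$$
Ay_0=y_1,\quad \rho_2q_2=\hat\rho_2(y_0+y_1),\quad q_1=aq_0+\hat\rho_2y_0,\quad 2q_2=aq_1+\hat\rho_2y_1 .
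$$
Eliminating $y_0$ and $y_1$, we get $a^2(q_0+q_1)=\Delta q_2$. Thus $\gamma_1=a^2/\Delta$, and (\ref{mm22}) is equivalent to $\gamma_1<r_1$.

If instead $\gamma_2\ge r_2$, then $\rho_2\ge(A-a)/\gamma_2$, and therefore
$$
\Delta\le2(1+a)-\frac{2(A-a)(a+A+aA)}{A^2}=\frac{a^2}{\gamma_2}\le\frac{a^2}{r_1}.
$$
So (\ref{mm22}) fails. Hence (\ref{mm22}) is equivalent to (\ref{test}), and case (iii) of Theorem~\ref{th1} applies.
\end{proof}

\section{Partial stability}\label{sec:part}

Some orbits may remain stable while others grow, as observed in \cite{AMS,AMN}; see also \cite{AFSW}. We now show that the index $m$ identifies the stable orbits, whatever the initial orbit sizes.

\begin{theorem}\label{th2}
Assume (\ref{A}). Let $m\ge1$, and let one of the conditions (i)--(iv) of Theorem~\ref{th1} hold. Start the original system from any $\x\in\mathbb Z_+^N$.

(a) Almost surely, $n^{-1}\sum_{l<n}\delta_{\X_l}\to\pi_m$ weakly on $\mathbb S$. Thus orbits $m+1,\dots,N$ have a proper limiting empirical distribution, while each of the orbits $1,\dots,m$ is below any given level only in a vanishing fraction of the cycles.

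(b) Almost surely, $X^{(k)}(t)/t\to(b_k\lambda_kp_m-\alpha_ko_m)^+$ for every $k$.

(c) If $\gamma_m>r_m$ and $\tau$ has a density, then $(Q(t),X^{(m+1)}(t),\dots,X^{(N)}(t))$ converges in total variation to its stationary distribution in $\Sigma_m$.
\end{theorem}

\begin{proof}
Put $\nu_n=n^{-1}\sum_{l<n}\delta_{\X_l}$. By Lemma~\ref{cycle} and Lemma~B of Appendix~A, almost surely
\begin{equation}\label{lln}
\nu_n(\Pi f-f)\to0,\qquad \frac{X^{(k)}(D_n)}n-\nu_n(\M_k)\to0,\qquad \frac{D_n}n-\nu_n(\mathsf L)\to0,
\end{equation}
for all $k$ and all $f$ in a countable dense subset of $C(\mathbb S)$. Every limit point $\nu$ of $\{\nu_n\}$ is therefore invariant and satisfies $\nu(\M_k)\ge0$ for all $k$.

If $m<N$, take the function $g$ of (\ref{weights}) with $i=m$. We have $\nu(g)\ge0$, whereas $\pi_J(g)\le-3$ for $J\not\subseteq[m]$ and $\pi_J(g)=0$ for $J\subseteq[m]$. So only sets $J\subseteq[m]$ occur in the mixture (\ref{mix}) for $\nu$. This is also true if $m=N$. Proper subsets of $[m]$ are excluded by Theorem~\ref{th1}(b). Hence $\nu=\pi_m$, and (a) follows by compactness.

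By (\ref{lln}), $X^{(k)}(D_n)/D_n\to\pi_m(\M_k)/\pi_m(\mathsf L)$, which equals the limit in (b) by Lemma~\ref{rank}. The length of the $n$-th cycle and the number of events in it are $o(n)$ a.s., by Lemma~\ref{cycle} and the Borel--Cantelli lemma. This gives (b).

If $\gamma_m>r_m$, then by (b) the orbits $1,\dots,m$ are a.s.\ non-empty from some time on. At time $D_n$, start a copy of $\Sigma_m$ with the current sizes of orbits $m+1,\dots,N$ and the same driving sequence. With probability tending to one as $n\to\infty$, the vector in (c) is the same in both systems at all later times. For fixed $n$, the copy is regenerative, with a finite delay by (\ref{lin}) and with an absolutely continuous period of finite mean. It therefore converges in total variation \cite[Chapter~VI]{As}. Letting $t\to\infty$ and then $n\to\infty$ proves (c).
\end{proof}

For $N=2$, $c=K=1$ and Poisson input, the inequalities assumed in Theorem~2 of \cite{AMN} correspond, after renumbering the classes, to $m=1$ and $\gamma_1>r_1$. That theorem also assumes that the failure rates of the service times are bounded away from zero. Parts (b) and (c) show that this assumption can be dropped, as was conjectured there.

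\section{Comparison with known stability results}\label{sec:compare}

\emph{One server without a buffer.} For Poisson input and $c=K=1$, relation (\ref{phi}) shows that $\gamma_m$ is the unique fixed point of $\varphi$. Hence $m=0$ if and only if $\varphi(r_1)<r_1$, that is,
$$
b_k\lambda_k\rho<\alpha_k\Big(1-\sum_lb_l\rho_l\Big)\quad\text{for all }k.
$$
Without balking, this is the necessary condition of \cite{AMNS}, and for $N=2$ it is (\ref{old}). Thus Theorem~\ref{th1} contains the main theorem of \cite{AMN}. The condition with balking stated in Section~3.3 of \cite{AMN} agrees with ours when $b_1=b_2$. For $b_1\ne b_2$ it should be replaced by the condition above.

\medskip
\emph{The loss-system condition.} The sufficient condition $\gamma_N<r_1$ of \cite{AMS} involves only the loss system $\Sigma_N$. If all the $r_k$ are equal, it coincides with (\ref{test}), because Lemma~\ref{rank}(b) makes the remaining inequalities automatic. The next proposition derives it from our test in general, together with a version for individual orbits. It uses a coupling of the type introduced by Sonderman \cite{So}.

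\begin{proposition}
For Poisson input and FIFO service, $\gamma_J\le\gamma_N$ for every ergodic $\Sigma_J$. Consequently, $\gamma_N<r_k$ implies $m<k$.
\end{proposition}

\begin{proof}
Let system $l$ follow $\Sigma_J$ up to and including the $l$-th tick, and treat all orbits as saturated afterwards. Systems $l-1$ and $l$ agree until the $l$-th tick, at which system $l-1$ may admit one extra customer. From then on both are $M/G/c/K$ loss systems with the same input, of rate $\Lambda=\lambda+\sum_k\alpha_k$, and the same mixed service-time distribution.

Give the $i$-th customer admitted after this tick the same service time in both systems. He is admitted at the first input instant after the previous admission at which fewer than $K$ of his predecessors remain. He starts service as soon as fewer than $c$ of them remain. By induction on $i$, his admission and departure occur no earlier in system $l-1$ than in system $l$.

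The mean number of these admissions up to time $t$ is $\Lambda$ times the mean open time between the tick and $t$. So the mean open time in $[0,t]$ is non-decreasing in $l$. Letting $l\to\infty$ and then $t\to\infty$ gives $o_J\ge o_N$, that is, $\gamma_J\le\gamma_N$. Finally, $r_m\le\gamma_m\le\gamma_N<r_k$ forces $m<k$.
\end{proof}

The condition $\gamma_N<r_1$ can be far from necessary. In Corollary~\ref{cor2}, take unit service rate, $\lambda_1=\lambda_2=1/2$, $\alpha_1=1$ and $\alpha_2\ge1$. Then $\gamma_2<r_1$ holds only for $\alpha_2<2\sqrt2$. Criterion (\ref{mm22}) reads $2<9/2+1/(6+2\alpha_2)$, so the system is ergodic for every $\alpha_2\ge1$.

\medskip
\emph{Dependence on the distributions.} Unlike (\ref{old}), a criterion for general $c$ and $K$ cannot be written in terms of rates and mean service times alone. In Corollary~\ref{cor1}, take $\lambda_k=4/9$, $\alpha_k=5/9$ and unit mean service times, so that $r_1=r_2=5/4$. Deterministic service gives $\gamma_2=1+e^{-2}<5/4$, and the system is ergodic. Exponential service gives $\gamma_2=4/3>5/4$, and both orbits grow linearly by Theorem~\ref{th2}.

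\section*{Appendix A}

We record two standard tools in the form used above. The first is a version of Foster's criterion.

\begin{lemmaA}
Let $q\in\{1,2\}$. Let $V_n\ge0$ be adapted to $\{\mathcal F_n\}$, with $V_0$ non-random, and let $\sigma$ be a stopping time. Suppose there are $C,L,\varepsilon,\delta>0$ and an integer $\ell\ge1$ such that, on $\{\sigma>n\}$:
\begin{itemize}
\item[(a)] $\E[\,|V_{n+1}-V_n|^q\mid\mathcal F_n]\le C$;
\item[(b)] $\E[V_{n+1}-V_n\mid\mathcal F_n]\le-\varepsilon$ if $V_n>L$;
\item[(c)] $\P(\sigma\le n+\ell\mid\mathcal F_n)\ge\delta$ if $V_n\le L$.
\end{itemize}
Then $\E\sigma\le C'(1+V_0)$, where $C'$ depends only on these constants, and $\E\sigma^q<\infty$. If $\zeta_n\ge0$ are adapted and $\E[\zeta_n^q\mid\mathcal F_{n-1}]\le C$, then $\E(\sum_{n=1}^\sigma\zeta_n)^q<\infty$.
\end{lemmaA}

\begin{proof}
Let $G$ be the number of $n<\sigma$ with $V_n\le L$. By (c), $\P(G>i\ell)\le(1-\delta)^i$. If $Y_n$ is the martingale part of $V_{\sigma\wedge n}-V_0$, then
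$$
\varepsilon(\sigma\wedge n)\le V_0+Y_n+(1+C+\varepsilon)G .
$$
Taking expectations gives the bound on $\E\sigma$. For $q=2$ we have $\E Y_n^2\le C\E\sigma$, so squaring gives $\E\sigma^2<\infty$. Similarly, $\sum_{l\le\sigma\wedge n}\zeta_l$ is at most $(1+C)\sigma$ plus a centred martingale, whose second moment is at most $C\E\sigma$ when $q=2$.
\end{proof}

\begin{lemmaB}
Let $\zeta_n$ be adapted, and let $\P(|\zeta_n|>y\mid\mathcal F_{n-1})\le\P(\zeta>y)$ for all $n$ and $y$, where $\zeta\ge0$ is integrable. Then $n^{-1}\sum_{l\le n}(\zeta_l-\E[\zeta_l\mid\mathcal F_{l-1}])\to0$ a.s.
\end{lemmaB}

\begin{proof}
Let $\zeta_n'=\zeta_n\mathbf 1\{|\zeta_n|\le n\}$. By the Borel--Cantelli lemma, $\zeta_n'=\zeta_n$ eventually. Their conditional means differ by at most $\E[\zeta;\zeta>n]\to0$. Since $\sum_nn^{-2}\E\min(\zeta,n)^2<\infty$, the strong law for square-integrable martingales applies to the centred $\zeta'_n$.
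\end{proof}

\section*{Appendix B}

Here we prove Lemmas~\ref{cycle} and~\ref{reach}. By (\ref{A}), there are $s,\varepsilon>0$ such that $\P(S^{(k)}\le s)>0$ for all $k$ and $\P(\tau\ge s+2\varepsilon)>0$.

Let $\kappa_n$ be the number of ticks in $(t_n,t_{n+1})$. At most $K+\kappa_n$ services start in $[t_n,t_{n+1})$, so each of them lasts at most
$$
H_n=\max\{S_{n,i}^{(k)}:\ k\le N,\ i\le K+\kappa_n\}.
$$
Bounding the maximum by a sum shows that $\E H_n<\infty$, and that $\E H_n^2<\infty$ under (\ref{mom}). Call the $n$-th interval \emph{good} if $\kappa_n=0$, $H_n\le s$ and $\tau_n\ge s+2\varepsilon$. This event depends only on $\omega_n$ and has positive probability.

\begin{proof}[Proof of Lemma~\ref{cycle}]
Put $V_0=0$ and $V_{n+1}=\max(V_n-\tau_n,H_n)$. By induction, whatever the orbit sizes, each service in progress at $t_n^-$ has remaining time at most $V_n$. The increment
$$
V_{n+1}-V_n=\max(-\tau_n,H_n-V_n)
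$$
lies in $[-\tau_n,H_n]$, and its conditional mean tends to $-1/\lambda$ as $V_n\to\infty$. So hypotheses (a) and (b) of Lemma~A hold for some $L$, with $q=1$, and with $q=2$ under (\ref{mom}).

Choose $\ell$ with $2\varepsilon\ell>cL+Ks$. Let $\sigma$ be the smallest number $n+\ell$ such that $V_n\le L$ and the intervals $n,\dots,n+\ell-1$ are good. Then hypothesis (c) holds as well.

During these $\ell$ good intervals the servers do at most $cL+(K+\ell)s$ units of work, which is less than the total length of the intervals. The primary queue is thus empty at some moment. As there are no ticks, the next primary customer finds it empty. Hence $D_1\le t_\sigma$ for every initial state $\x$, and by Lemma~A we may take $\xi=\sum_{n<\sigma}(1+\tau_n+\kappa_n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{reach}]
(a) A single good interval leads from $\zero_J$ to $\zero_J$. Now start from $\x\in\mathbb S_J$. For every $n$, the following event has positive probability:
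\begin{itemize}
\item $\tau_i\ge s+2\varepsilon$ and $H_i\le s$ for all $i<n$;
\item the clocks in $J$ do not tick in $[0,t_n]$;
\item each other clock ticks in every subinterval of $[0,t_n]$ of length $\varepsilon$.
\end{itemize}
On this event, a service ends at least once in every $s+\varepsilon$ time units, as long as the primary queue or an unsaturated orbit is non-empty. Only $|\x|+n$ customers are available. Choose $n$ with $n(s+2\varepsilon)>(|\x|+n+1)(s+\varepsilon)$. Then the primary queue and the unsaturated orbits are all empty at some time before $t_n$, and they stay so until the next arrival.

(b) By (\ref{A}), there are a class $k_0$ and numbers $s'>c\tau'>0$ with $\P(S^{(k_0)}\ge s')>0$ and $\P(\tau\le\tau')>0$. For every $n$, with positive probability the first $n$ intervals have the following properties:
\begin{itemize}
\item they contain no ticks and have length at most $\tau'$;
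\item every admitted customer has class $k_0$, and every service started lasts at least $s'$;
\item the blocked customers join orbits $1,\dots,j$ in cyclic order.
\end{itemize}
At most $K+cn\tau'/s'$ customers are then admitted. For large $n$, at least $jR$ are therefore blocked. With positive conditional probability, the following intervals are good, with any blocked customers belonging to class~1, until an arrival finds the primary queue empty. As in the proof of Lemma~\ref{cycle}, finitely many such intervals suffice. This gives the required run of cycles.
\end{proof}

\end{document}
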